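# THE PRICE OF A COMMITMENT: OPTIMAL REGRET FOR NOISE-STABLE PREDICTORS ON GAUSSIAN MAX-LIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-guided solvers let a predictor fix some variables and leave the rest to exact search. Test-time certificates bound the loss caused by one such commitment, but they do not say how small a better predictor could make it. We determine this limit for dense random Max-Lin with Gaussian weights, that is, the Ising mixed $p$-spin model without external field. The predictor must be noise-stable, as bounded-degree polynomials and bounded-depth Lipschitz message passing are. The solver has unlimited computation. For every committed fraction and trust-region radius, we give a variational formula for the best asymptotic value per variable. An untrained message-passing predictor approaches it. The formula implies an all-or-nothing law: stable predictors can fix some positive fraction of the variables with arbitrarily small regret per variable only if they can approach the optimum with no solver. For Gaussian Max-$k$Lin with $k\ge3$, every stable hard commitment of a positive fraction has regret linear in the number of variables.

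## 1 INTRODUCTION

Neural Diving fixes predicted variables and passes the remainder to a solver (Nair et al., 2020). Predict-and-Search also lets the solver overturn a limited number of predictions (Han et al., 2023). Both rest on a division of labor: the model makes the easy decisions, and search makes the hard ones.

AIRGraph (Anonymous, 2027) measures the cost of this division by *augmented-instance regret* (AIR), the drop in the optimum when a commitment is enforced. It certifies upper bounds on AIR for a given proposal. A large bound may reflect a loose certificate or a poor predictor. It may also mean that the instance has no easy decisions. We therefore ask: *how small can a predictor make the regret of fixing a given fraction of the variables?*

Overlap-gap barriers do not answer this question as they stand. They concern algorithms whose final output changes little when the input is perturbed. An exact solver has no such property, even when its predictor does.

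We answer the question for noise-stable predictors on Gaussian Max-Lin. This family contains the dense random version of the signed Max-2Lin problem treated by AIRGraph, and its analogues of every arity.

**Contributions.**

(1) **The optimal regret curve.** For each committed fraction and trust-region radius, we identify the best asymptotic value of a stable predictor followed by an exact solver. Message passing approaches this value, so training within the stable class cannot improve on it (Theorem 3.4).

(2) **An all-or-nothing law.** In this model, stably fixing one percent of the variables at negligible regret is possible only if stably fixing all of them is (Theorem 4.1). For arity at least three, neither is possible (Corollary 4.2).

(3) **A decomposition of arbitrary solver outputs.** Any assignment computed from Gaussian data splits into an initial part, a sequence of small steps, and one final jump (Appendix A.3). This needs no assumption on the solver. Stability of the predictor is used only to constrain where the jump starts.

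Section 2 discusses earlier work, Sections 3–4 state the results, and Appendix A proves them.

## 2 RELATED WORK

**Certified commitments.** CASP verifies learned reductions (Li & Hai, 2026), and AIRGraph allows a certified positive loss. Both work instance by instance. Every safe certificate is at least AIR, so our regret curve is also a floor for such certificates in our setting.

**Barriers for stable algorithms.** Overlap gaps obstruct local algorithms, low-degree polynomials and graph neural networks (Chen et al., 2019; Gamarnik et al., 2020; Gamarnik, 2023; Huang & Sellke, 2025b). The closest result is that of Huang & Sellke (2025a). They find the exact threshold of overlap-concentrated algorithms for even mixed $p$-spin models. Sellke (2025) obtains a tight low-degree threshold for pure spherical models. In these results the algorithm outputs the whole solution, which is the endpoint of our curve with nothing left to the solver. At that endpoint our theorem also allows odd interactions, and it asks only for stability in expectation.

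**Message passing and free energy.** Our matching predictor is incremental approximate message passing (Montanari, 2019; El Alaoui et al., 2021). Its martingale description follows those papers and Mountrat (2023). The solver's contribution is the generalized Thouless–Anderson–Palmer (TAP) correction of Chen et al. (2021; 2023). Our result is that these two ingredients together are optimal.

**Proof ideas.** Uniform concentration over orthogonal replicas is due to Subag (2024). Huang & Sellke (2023) apply it level by level to spherical algorithmic thresholds, and Lemma A.7 adapts their approach. Our partitions use the strong-regularity idea of Alon et al. (2000); Bapst & Coja-Oghlan (2016) develop regularity for measures on the cube. The new step combines such partitions with hypercontractivity to remove any concentration assumption on the output.

## 3 COMMIT–SOLVE FRAMEWORK

### 3.1 Instances and predictors

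For $x,y\in\mathbb R^N$, write $R(x,y)=\frac1N\sum_i x_iy_i$ and $\|x\|^2=R(x,x)$. Fix $c_2,\dots,c_P\ge0$, not all zero, and put $\xi(s)=\sum_pc_p^2s^p$. An instance is an array $G$ of independent standard Gaussians, with objective

$$H(x)=\sum_{p=2}^P c_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}G_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p}.$$

Thus $\mathbb EH(x)H(y)=N\xi(R(x,y))$. Read each coefficient as a parity equation on $\sigma\in\{\pm1\}^N$, weighted by its absolute value. The satisfied weight is then half the total weight plus $H(\sigma)/2$. We call the case $\xi(s)=s^k$ *Gaussian Max-$k$Lin*. Let $\mathrm{OPT}$ be the limit in probability of $\max_\sigma H(\sigma)/N$.

**Definition 3.1 (Commitment).** A commitment is a vector $w\in\{-1,0,1\}^N$, with support $W$. For $r\ge0$, let $\mathrm{VAL}_r(w)$ be the maximum of $H(\sigma)/N$ over assignments that disagree with $w$ on at most $rN$ coordinates of $W$. Its regret, in satisfied weight, is

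$$\mathrm{AIR}_r(w)=\tfrac12\big(\max_\sigma H(\sigma)-N\,\mathrm{VAL}_r(w)\big).$$

The case $r=0$ is hard fixing, and $r>0$ is a trust region.

**Definition 3.2 (Stable predictor).** A predictor is a sequence of measurable maps $w(G,\omega)$, where $\omega$ is an independent seed. It is *stable* if

$$\lim_{t\uparrow1}\limsup_{N\to\infty}\mathbb E\|w(G,\omega)-w(G',\omega)\|^2=0,$$

where $G'$ is a $t$-correlated copy of $G$.

Examples arise from real scores with the same property. These include polynomials of bounded degree with bounded $\mathbb E\|\cdot\|^2$, maps that are $O(1)$-Lipschitz in the Euclidean norms, and boundedly many rounds of Lipschitz message passing. Add independent uniform noise of fixed width to each score, and commit to its sign when its magnitude exceeds a fixed threshold. The resulting predictor is stable.

### 3.2 What the predictor earns and what the solver adds

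Let $\mu$ be a probability law on $[-1,1]$, to be read as the distribution of soft predictions. Put $q(\mu)=\int b^2\,d\mu$, and let $\mathrm{dist}$ be the 1-Wasserstein distance. Committing the most confident fraction $\beta$ gives the expected error

$$e_\beta(\mu)=\min\Big\{\int\theta(b)\,\tfrac{1-|b|}2\,d\mu\ :\ 0\le\theta\le1,\ \int\theta\,d\mu=\beta\Big\}.$$

This is Lipschitz in $(\beta,\mu)$, and it vanishes exactly when $\mu(\{\pm1\})\ge\beta$.

**Definition 3.3 (Predictor value).** Let $B$ be a standard Brownian motion. A *plan* is a $[-1,1]$-valued martingale $(M_a)_{0\le a\le A}$ in the filtration generated by $B$ and an independent seed. The horizon $A$ is arbitrary. It is an *$\varepsilon$-plan for $\mu$* if

$$\xi'(\mathbb EM_a^2)\ge a-\varepsilon\ \text{ for all }a\le A,\qquad \mathrm{dist}(\mathrm{Law}(M_A),\mu)\le\varepsilon.$$

Set $\mathrm{ALG}(\mu)=\lim_{\varepsilon\downarrow0}\sup\mathbb E[B_AM_A]$, with the supremum over $\varepsilon$-plans for $\mu$.

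This functional is bounded, nonnegative and upper semicontinuous.

The solver's value is defined by the Parisi equation. Take a horizon $A$, a step function $\gamma\ge0$ on $[0,A]$, and a continuous $\psi$ on $[-1,1]$. Let $\Phi$ solve

$$\partial_a\Phi+\tfrac12\partial_x^2\Phi+\tfrac12\gamma(a)(\partial_x\Phi)^2=0,\qquad \Phi(A,x)=\max_{|b|\le1}\{xb-\psi(b)\},\tag{1}$$

and put $\Lambda(a,b)=\inf_x\{\Phi(a,x)-xb\}$. Let $Q:[0,\xi'(1)]\to[0,1]$ be the inverse of $\xi'$. With $A=\xi'(1)$, $\psi=0$ and $a=\xi'(q(\mu))$, define

$$\mathrm{TAP}(\mu)=\inf_{\gamma\text{ nondecreasing}}\Big\{\int\Lambda(a,b)\,d\mu(b)-\tfrac12\int_a^A\gamma Q\Big\}.\tag{2}$$

### 3.3 The optimal regret curve

Define

$$V(\beta,r)=\max\{\mathrm{ALG}(\mu)+\mathrm{TAP}(\mu):\ e_\beta(\mu)\le r\}.\tag{3}$$

The maximum exists by compactness and upper semicontinuity.

**Theorem 3.4 (Optimal commitments).** *Fix $\xi$ as above, $\beta\in[0,1]$, $r\ge0$ and $\varepsilon>0$. As $N\to\infty$:*

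*(i) Every stable predictor satisfies*
$$\Pr\big[\,|W|\ge\beta N\text{ and }\mathrm{VAL}_r(w)\ge V(\beta,r)+\varepsilon\,\big]\to0.$$

*(ii) Some stable predictor, using a bounded number of evaluations of $\nabla H$, satisfies*
$$\Pr\big[\,|W|\ge\beta N\text{ and }\mathrm{VAL}_r(w)\ge V(\beta,r)-\varepsilon\,\big]\to1.$$

The infimum of the asymptotic regret per variable is therefore $\frac12(\mathrm{OPT}-V(\beta,r))$. By a union bound, part (i) also covers the best of boundedly many stable proposals. In particular it covers AIRGraph's relative-label commitments, which allow both $w$ and $-w$.

The mechanism behind (i) is as follows. Reveal the weights gradually, as a Brownian motion. At each time, group the variables using the weights seen so far, and average the solver's final assignment within each group. Choose the groups so that further bounded refinement reveals almost nothing.

Hypercontractivity then forces these averages to move in small steps, and such steps earn at most $\mathrm{ALG}$. The remaining jump to the solver's assignment earns at most $\mathrm{TAP}$. A stable commitment is nearly determined before the last weights are revealed. Hence the law of the averages just before the jump nearly satisfies the constraint in (3).

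## 4 MAX-LIN INSTANTIATIONS

### 4.1 Lossless commitments are all or nothing

By Theorem 3.4, $V(1,0)$ is the best value of a stable predictor with no solver.

**Theorem 4.1 (All or nothing).** *For every $\xi$ and every $\beta\in(0,1]$, we have $V(\beta,0)=\mathrm{OPT}$ if and only if $V(1,0)=\mathrm{OPT}$.*

If the solver has substantial work left, its choices exert a Gaussian field on the fixed variables. Some of those variables then prefer the opposite value. Softening all predictions by $\varepsilon$ costs $O(\varepsilon)$ but gains order $\varepsilon\sqrt{\log(1/\varepsilon)}$.

### 4.2 Signed Max-2Lin and Max-$k$Lin

For Gaussian Max-2Lin, message passing approaches the optimum under the no-overlap-gap hypothesis (Montanari, 2019). Under that hypothesis the optimal regret per variable is zero for every $\beta$. Higher arities lie on the other side unconditionally.

**Corollary 4.2 (Unavoidable regret).** *Suppose $c_2=0$, as in Gaussian Max-$k$Lin with $k\ge3$. For every $\beta\in(0,1]$ there is $c>0$ such that every stable predictor satisfies*
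$$\Pr\big[\,|W|\ge\beta N\text{ and }\mathrm{AIR}_0(w)\le cN\,\big]\to0.$$

**Corollary 4.3 (High arity).** *For Gaussian Max-$k$Lin and an absolute constant $C$,*
$$V(\beta,0)\le\sqrt{2(1-\beta)\ln2}+C\sqrt{\ln k/k}.$$

As $k\to\infty$, $\mathrm{OPT}\to\sqrt{2\ln2}$ (Talagrand, 2000). So stably fixing a fraction $\beta$ retains at most a fraction $\sqrt{1-\beta}+o_k(1)$ of the optimal advantage over a random assignment.

## 5 DISCUSSION AND CONCLUSION

**What the curve provides.** It separates the regret that better training could remove from the regret that no stable predictor can avoid. It also supports AIRGraph's decision to permit positive loss. In the setting of Corollary 4.2, a sound gate that demands zero loss rejects a stable proposal of linear size with high probability.

**Scope and limitations.** The instances are dense, Gaussian and without external field. We prove nothing about sparse benchmark graphs. Stability does not cover all polynomial-time predictors, nor polynomials of growing degree. Regret is determined up to $o(N)$, and we have not evaluated (3) numerically.

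**Conclusion.** On Gaussian Max-Lin, an exact solver adds the TAP correction to what message passing has earned, and no stable predictor gives it an asymptotically better start.

## A PROOFS AND TECHNICAL DETAIL

### A.1 Conventions and cited results

"W.h.p." means with probability tending to one as $N\to\infty$. Write $\langle f(x)\rangle=\frac1N\sum_if(x_i)$, and let $\mu_x$ be the empirical law of the coordinates of $x$. The letter $Z$ denotes a standard Gaussian.

We use the Borell–TIS inequality, the Sudakov–Fernique inequality for processes with equal means, Gaussian hypercontractivity, and the following results.

**(F1) Smoothness** (Ben Arous et al., 2020). W.h.p., $H/N$ and its first three derivatives, measured with $\|\cdot\|$, are bounded by $C(\xi)$ on $\|x\|\le1$.

**(F2) Parisi formula** (Auffinger & Chen, 2017). $\mathrm{OPT}=\mathrm{TAP}(\delta_0)$.

**(F3) TAP correction** (Chen et al., 2021; 2023). Call $\sigma^1,\dots,\sigma^K\in\{\pm1\}^N$ a *$\kappa$-fan at $x$* if all $R(\sigma^l,x)$, and all $R(\sigma^l,\sigma^{l'})$ with $l\ne l'$, are within $\kappa$ of $\|x\|^2$. The functional $\mathrm{TAP}$ is continuous. Given $\varepsilon>0$, if $\kappa$ is small enough and $K$ large enough, then w.h.p. every $x\in[-1,1]^N$ satisfies

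$$\Big|\max_{\kappa\text{-fans at }x}\frac1{KN}\sum_l\big(H(\sigma^l)-H(x)\big)-\mathrm{TAP}(\mu_x)\Big|\le\varepsilon.$$

Formula (2) is their zero-temperature functional after the substitution $a=\xi'(s)$.

**(F4) State evolution** (El Alaoui et al., 2021). Let $u\in\mathbb R^N$ consist of independent copies of a finitely supported variable $U$, independent of $G$. Let $f_k:\mathbb R^{k+1}\to[-1,1]$ be Lipschitz. Define centered jointly Gaussian variables $Z^1,Z^2,\dots$, independent of $U$, by $\mathbb EZ^{j+1}Z^{k+1}=\xi'(\mathbb Ef_jf_k)$, where $f_k$ is evaluated at $(U,Z^1,\dots,Z^k)$. Iterate

$$m^k=f_k(u,z^1,\dots,z^k),\qquad z^{k+1}=\nabla H(m^k)-\sum_{j=1}^kd_{kj}m^{j-1},$$

with $f_k$ applied coordinatewise and $d_{kj}=\xi''(\mathbb Ef_kf_{j-1})\,\mathbb E\,\partial_{z^j}f_k$. Then coordinate averages of Lipschitz functions of $(u,z^1,\dots,z^k)$, and of products of two such functions, converge in probability to the corresponding expectations.

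### A.2 Dual bounds on the predictor value

Write $\Gamma(a,a')=\int_a^{a'}\gamma$. The Cole–Hopf formula shows that $\Phi$ is smooth for $a<A$, convex and 1-Lipschitz in $x$, and continuous in $a$ uniformly in $x$. The next lemma collects standard consequences of the control representation of Auffinger & Chen (2015).

**Lemma A.1.** *(a) Over plans with horizon $A$,*
$$\Phi(0,0)=\max_M\Big\{\mathbb E[B_AM_A-\psi(M_A)]+\tfrac12\int_0^A\gamma(a)\,\mathbb EM_a^2\,da\Big\}.$$

*(b) For $a\le a'$ and $|b|\le1$,*
$$\Lambda(a,b)\ge\inf_y\big\{\mathbb E\Phi(a',y+\sqrt{a'-a}\,Z)-yb\big\}+\tfrac12b^2\Gamma(a,a').\tag{4}$$
*Moreover, $\Lambda$ is continuous on $[0,A]\times[-1,1]$, nonincreasing in $a$, and at least $-\psi(b)$.*

*(c) If $\psi=0$, then $\Lambda(a,\cdot)$ is even and concave, with $\Lambda(a,\pm1)=\frac12\Gamma(a,A)$. In particular $\mathrm{TAP}\ge0$.*

*Proof.* Along $dX=\gamma M\,da+dB$, Itô's formula gives $\Phi(a,X_a)$ the drift
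$$\tfrac12\gamma\big(M^2-(M-\partial_x\Phi)^2\big).\tag{5}$$
For a martingale $M$ and $X_0=0$, we have $\mathbb EX_AM_A=\mathbb EB_AM_A+\int\gamma\,\mathbb EM^2$. Together with $\Phi(A,X_A)\ge X_AM_A-\psi(M_A)$, this proves "$\ge$" in (a).

The feedback choice $M_a=\partial_x\Phi(a,X_a)$ is a martingale, as one sees by differentiating (1). For this choice $X_A$ has a density, so $M_A$ is almost surely the unique maximizer in (1). Equality follows.

For (b), use (5) with $M\equiv b$, starting from $x$ at time $a$, and substitute $y=x+b\Gamma(a,a')$. Jensen's inequality then gives $\Lambda(a,b)\ge\Lambda(a',b)\ge\Lambda(A,b)\ge-\psi(b)$. The function $\Lambda(a,\cdot)$ is finite, concave and upper semicontinuous on $[-1,1]$, hence continuous. Continuity in $a$ is uniform in $b$.

For (c), evenness follows by symmetry, and (4) gives $\Lambda(a,1)\ge\frac12\Gamma(a,A)$. Conversely, the feedback choice in (5) and the bound $M-M^2/2\le\frac12$ give $\Phi(a,x)\le x+\frac12\Gamma(a,A)+o(1)$ as $x\to\infty$. Finally, $\mathrm{TAP}\ge0$ because $Q\le1$. □

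**Lemma A.2.** *For every $\mu$ and $\varepsilon>0$ there is a triple $(A,\gamma,\psi)$, with $A>a_\mu:=\xi'(q(\mu))$, such that*
$$\Phi(0,0)+\int\psi\,d\mu-\tfrac12\int_0^{a_\mu}\gamma Q\le\mathrm{ALG}(\mu)+\varepsilon.$$

*Proof.* Choose $\varepsilon'$ so that every $\varepsilon'$-plan for $\mu$ has value at most $\mathrm{ALG}(\mu)+\varepsilon$. Put $A=a_\mu+\varepsilon'/2$. Split $[0,a_\mu]$ into intervals $I_k$ of length at most $\varepsilon'/8$. Let $(\psi_l)$ be a finite $\varepsilon'/4$-net, in the supremum norm, of the 1-Lipschitz functions vanishing at zero. The *violations* of a plan with horizon $A$ are

$$\frac1{|I_k|}\int_{I_k}\big(Q(a)-\mathbb EM_a^2\big)\,da\qquad\text{and}\qquad \mathbb E\psi_l(M_A)-\int\psi_l\,d\mu.$$

If all violations are at most a small $\zeta>0$, then $M$ is an $\varepsilon'$-plan. Indeed, for $a>\varepsilon'$ some $I_k$ lies in $[a-3\varepsilon'/4,a]$. Since $\mathbb EM_a^2$ is nondecreasing, $\mathbb EM_a^2\ge Q(a-3\varepsilon'/4)-\zeta$. The distance condition follows from Kantorovich duality.

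Every plan has value at most $\sqrt A$. Hence every plan satisfies
$$\mathbb EB_AM_A-(\sqrt A/\zeta)\max\{0,\text{violations}\}\le\mathrm{ALG}(\mu)+\varepsilon.$$
The vectors of value and violations form a bounded convex set, because the seed can mix plans. The finite-dimensional minimax theorem replaces the penalty by a fixed combination of violations, with coefficients $\lambda_k,\lambda'_l\ge0$.

Take $\gamma=2\lambda_k/|I_k|$ on $I_k$, $\gamma=0$ after $a_\mu$, and $\psi=\sum_l\lambda'_l\psi_l$. Lemma A.1(a) gives the claim. □

### A.3 Decomposing the solver's output

A vector with no preferred direction cannot be guessed from weakly correlated data, even with small constant probability.

**Lemma A.3.** *For every $\tau\in(0,1)$ and $\varepsilon>0$ there is $\theta>0$, independent of all dimensions, with the following property. Let $g,g'$ be $\tau$-correlated standard Gaussian vectors. Let $u=u(g)$ and $v=v(g')$ satisfy $\|u\|,\|v\|\le1$. If $\mathbb ER(v,e)^2\le\theta$ for every fixed unit vector $e$, then $\Pr[R(u,v)\ge2\tau]\le\varepsilon$.*

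*Proof.* The operator $e\mapsto\mathbb E[R(u,e)u]$ has trace at most one. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\sqrt\theta$. Then $\Pi$ has rank at most $\theta^{-1/2}$, so $\mathbb E\|\Pi v\|^2\le\sqrt\theta$. It therefore suffices to bound $\Pr[R(\bar u,v)\ge3\tau/2]$, where $\bar u=u-\Pi u$. For independent copies, marked by a star,
$$\mathbb ER(\bar u,\bar u^*)^2\le\sqrt\theta,\qquad\mathbb ER(v,v^*)^2\le\theta.$$

Let $h$ be an independent standard Gaussian vector for the inner product $R$. Fix $\lambda>0$, and put
$$F_h(g)=\exp\big(\sqrt\lambda\,R(h,\bar u)-\lambda\|\bar u\|^2/2\big).$$
Define $F'_h(g')$ from $v$ in the same way. With $p=1+\tau$, two-function hypercontractivity gives
$$\mathbb Ee^{\lambda R(\bar u,v)}=\mathbb E_h\mathbb E[F_hF'_h]\le\mathbb E_h\big[\|F_h\|_{L^p}\|F'_h\|_{L^p}\big].$$
Integrating over $h$ first,
$$\mathbb E_h\|F_h\|_{L^p}^{2p}=\mathbb E\exp\Big(\tfrac{\lambda p\tau}2\big(\|\bar u\|^2+\|\bar u^*\|^2\big)+\lambda p^2R(\bar u,\bar u^*)\Big)\le2e^{\lambda p\tau},$$
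provided $\theta$ is small in terms of $\lambda$. The same holds for $F'_h$.

Jensen and Cauchy–Schwarz now give $\mathbb Ee^{\lambda R(\bar u,v)}\le2e^{\lambda\tau}$. So the required probability is at most $2e^{-\lambda\tau/2}$. Choose $\lambda$ large, then $\theta$ small. □

**Chains.** Let $\sigma(G,\omega)\in\{\pm1\}^N$ be any measurable assignment, with $N$ ranging over an infinite set. Write $G=G_1$ for a Brownian array $(G_t)$, and let $H_t$ be the objective built from $G_t$. Fix $\rho\in(0,1)$ and $n\ge1$. For $0\le j\le n$, put $t_j=j(1-\rho)/n$, and let $\mathcal F_j$ be generated by $\omega,G_{t_0},\dots,G_{t_j}$.

A *chain* consists of successively finer partitions $\mathcal P_0,\dots,\mathcal P_n$ of $[N]$. Each $\mathcal P_j$ is $\mathcal F_j$-measurable, and the number of cells is at most some $J$ independent of $N$.

Let $m_j\in[-1,1]^N$ be obtained by averaging $\sigma$ over each cell of $\mathcal P_j$. The vector $m_j$ itself need not be $\mathcal F_j$-measurable. Put
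$$m_{n+1}=\sigma,\qquad\Delta_j=m_{j+1}-m_j,\qquad q_j=\|m_j\|^2.$$
Then $\Delta_j$ is orthogonal to every vector constant on the cells of $\mathcal P_j$, and $q_{j+1}=q_j+\|\Delta_j\|^2$.

Let $S$ be the supremum over chains of $\limsup_N\sum_{j\le n}\mathbb Eq_j$. An *$\eta$-saturated chain* is a chain together with a subsequence of $N$ along which this sum has a limit of at least $S-\eta$. One exists for every $\eta>0$. Limits below are taken along its subsequence.

**Lemma A.4.** *Take an $\eta$-saturated chain and any bounded number of vectors $e_l$ with $\|e_l\|\le1$. Suppose they depend only on $\mathcal F_j$ and on independent auxiliary randomness. Then*
$$\limsup\mathbb E\max_lR(\sigma-m_j,e_l)^2\le\eta,\qquad\limsup\mathbb E\max_lR(\Delta_j,e_l)^2\le4\eta.$$

*Proof.* By averaging, we may fix the auxiliary randomness. Set the entries of $e_l$ exceeding $L$ in magnitude to zero, and round the rest toward zero to multiples of $1/L$. Call the result $\tilde e_l$. This changes $R(\sigma-m_j,e_l)$ by at most $4/L$.

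Refine $\mathcal P_j,\dots,\mathcal P_n$ by the values of all the $\tilde e_l$. The result is a chain, with averages $m'_j$. No term of the sum defining $S$ decreases, so $\limsup\mathbb E\|m'_j-m_j\|^2\le\eta$. Also
$$|R(\sigma-m_j,\tilde e_l)|=|R(m'_j-m_j,\tilde e_l)|\le\|m'_j-m_j\|.$$
Letting $L\to\infty$ proves the first bound. The second follows from $\Delta_j=(\sigma-m_j)-(\sigma-m_{j+1})$. □

These bounds do not depend on the number of vectors. Call an event defined from the chain *rare* if its limiting upper probability tends to zero as $\eta\to0$, uniformly over $\eta$-saturated chains.

**Lemma A.5 (Small steps).** *For $j<n$, the event $q_{j+1}-q_j>5/\sqrt{n\rho}$ is rare.*

*Proof.* Condition on $\mathcal F_j$. Let $\Pi$ project onto the eigenvectors of the conditional second-moment operator of $\sigma$ with eigenvalue above $\theta$. Its rank is at most $1/\theta$. The vector $v=\sigma-\Pi\sigma$ satisfies the hypothesis of Lemma A.3. Let $\Pi'$ be averaging over the cells of $\mathcal P_{j+1}$. Then
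$$\|\Delta_j\|^2=R(\Delta_j,\sigma)\le\|\Pi\Delta_j\|+\|\Pi'v\|.$$

Apply Lemma A.4 to a $\frac12$-net of the unit sphere in the range of $\Pi$. This gives $\limsup\mathbb E\|\Pi\Delta_j\|^2\le16\eta$ for every fixed $\theta$.

The projection $\Pi'$ is a function of $G_{t_{j+1}}-G_{t_j}$, and $v$ is a function of $G_1-G_{t_j}$. After normalization these arrays have correlation $\tau\le(n\rho)^{-1/2}$. Apply Lemma A.3 to each member of a $\frac12$-net of the unit sphere in the range of $\Pi'$. The net has at most $5^J$ members. For $\theta$ small in terms of $J,\tau,\eta$, we obtain $\|\Pi'v\|\le4\tau$ with probability at least $1-\eta$. □

A *continuation from level $j$* keeps $\mathcal F_j$, resamples the later Brownian increments, and recomputes everything else. Given $\kappa\in(0,1)$, round the entries of $m_j$ and the number $\|\Delta_j\|$ toward zero to multiples of $\kappa$. Call the resulting pair $(x,d)$ the *type*. Given $\mathcal F_j$, there are at most $(3/\kappa)^{J+1}$ possible types.

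**Lemma A.6 (Replicas).** *Fix $j\le n$, $\kappa$, $K$ and an event $E$. Suppose that, for every chain, the following has probability $o(1)$: $K$ independent continuations from level $j$ all satisfy $E$, have the same type, and obey $|R(\Delta_j^l,\Delta_j^{l'})|\le\kappa$ for $l\ne l'$. Then $E$ is rare.*

*Proof.* Suppose $\Pr E\ge\varepsilon$ infinitely often, for an $\eta$-saturated chain with $5\eta/\kappa^2\le\varepsilon/2$. Take $K'$ continuations, where $K'$ is a constant.

By Lemma A.4, any given continuation has $|R(\Delta_j^l,\Delta_j^{l'})|\le\kappa$ for all other $l'$, except with probability $\varepsilon/2$. So with probability at least $\varepsilon/4$, at least $\varepsilon K'/4$ continuations have this property and satisfy $E$. For large $K'$, some $K$ of them share a type. A union bound over the $K$-subsets contradicts the hypothesis. □

### A.4 The objective along a chain

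Fix a triple $(A,\gamma,\psi)$, and put $a_j=t_j\xi'(q_j)$. For $j<n$ with $a_{j+1}\le A$, define

$$\Theta_j=\frac{H_{t_{j+1}}(m_{j+1})-H_{t_j}(m_j)}N+\langle\Lambda(a_{j+1},m_{j+1})\rangle-\langle\Lambda(a_j,m_j)\rangle+\tfrac12q_j\Gamma(a_j,a_{j+1}).$$

**Lemma A.7 (One step).** *For every $\varepsilon>0$, the event $\{a_{j+1}\le A,\ \Theta_j>4\varepsilon\}$ is rare.*

*Proof.* Write $t=t_j$ and $t'=t_{j+1}$. Fix a deterministic grid pair $(x,d)$, and set
$$q=\|x\|^2,\qquad q'=q+d^2,\qquad a=t\xi'(q),\qquad a'=t'\xi'(q').$$
We need only pairs with $q'\le1$ and $a'\le A$. By (4) and compactness, we can choose $y_i$ depending only on $(x_i,a,a')$ such that
$$\mathbb E\Phi(a',y_i+\sqrt{a'-a}\,Z)-y_ix_i\le\Lambda(a,x_i)-\tfrac12x_i^2\Gamma(a,a')+\varepsilon.\tag{6}$$
Moreover $|y_i|\le L$, where $L$ is independent of $N$ and $\kappa$.

Let $\mathcal S$ be the set of pairs $(m,D)$ with
$$m\in[-1,1]^N,\qquad\|D\|=d,\qquad R(D,x)=R(D,y)=0,\qquad\|m-x-D\|\le2\kappa.$$
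On $\mathcal S$ define
$$Y(m,D)=\frac{H_{t'}(x+D)-H_t(x)}N-R(\nabla H_t(x),D)+\langle\Lambda(a',m)\rangle.$$

*Expected supremum.* Take two indices, and put $s=R(x+D,x+D')=q'-\frac12\|D-D'\|^2$. The variance of the difference of their $Y$-values is
$$\frac{2t'(\xi(q')-\xi(s))-t\xi'(q)\|D-D'\|^2}N\le\frac{(a'-a)\|D-D'\|^2}N,$$
because $|\xi'|\le\xi'(q')$ on $[-q',q']$. Let $g$ have independent standard Gaussian entries. Sudakov–Fernique and $R(D,y)=0$ give
$$\mathbb E\sup Y\le\mathbb E\sup_{\mathcal S}\big\{R(y+\sqrt{a'-a}\,g,\,D)+\langle\Lambda(a',m)\rangle\big\}.$$
Replace $D$ by $m-x$, at a cost of at most $2\kappa(L+\sqrt A)\le\varepsilon$ for small $\kappa$. Use $zb+\Lambda(a',b)\le\Phi(a',z)$ in each coordinate, and then (6). This gives
$$\mathbb E\sup Y\le Y_0+2\varepsilon,\qquad Y_0:=\langle\Lambda(a,x)\rangle-\tfrac12q\,\Gamma(a,a').\tag{7}$$

*Uniformity in $x$.* Take $K=\lceil\kappa^{-2}\rceil$ continuations, with processes $Y^l$. Consider the supremum of $\frac1K\sum_lY^l(m^l,D^l)$ over tuples with $|R(D^l,D^{l'})|\le\kappa$ for $l\ne l'$. Its expectation obeys (7).

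For $l\ne l'$ and $s=R(D^l,D^{l'})$, the covariance of the two terms is
$$t\big(\xi(q+s)-\xi(q)-\xi'(q)s\big)/N=O(\kappa^2/N).$$
So each average has variance $O(\kappa^2/N)$. By Borell–TIS, the supremum exceeds $Y_0+3\varepsilon$ with probability at most $\exp(-c\varepsilon^2N/\kappa^2)$. There are at most $(3/\kappa)^{N+1}$ grid pairs. For small $\kappa$, w.h.p. the supremum is at most $Y_0+3\varepsilon$ for all of them.

*Return to the chain.* Let $(x,d)$ be the actual type, and rescale $\Delta_j$ to a vector $D$ of norm $d$. Both $x$ and $y$ are constant on the cells of $\mathcal P_j$, so $(m_{j+1},D)\in\mathcal S$.

The vector $\nabla H_t(x)$ belongs to a bounded $\mathcal F_j$-measurable list. By Lemma A.4 and (F1), the event $|R(\nabla H_t(x),\Delta_j)|>\kappa$ is rare. Outside that event, (F1) and uniform continuity of $\Lambda$ give, w.h.p. and for small $\kappa$,
$$\Theta_j\le Y(m_{j+1},D)-Y_0+\varepsilon.$$
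Let $E$ be the event in the statement, with this rare event removed. If $K$ continuations were as in Lemma A.6, their average $Y$-value would exceed $Y_0+3\varepsilon$. That has probability $o(1)$, so $E$ is rare. □

**Lemma A.8 (Final jump).** *For every $\varepsilon>0$, the event*
$$H_{t_n}(\sigma)-H_{t_n}(m_n)>N\big(\mathrm{TAP}(\mu_{m_n})+\varepsilon\big)$$
*is rare.*

*Proof.* Consider $K$ continuations from level $n$ as in Lemma A.6, with common type $(x,d)$. They share the partition $\mathcal P_n$, so their assignments form a $4\kappa$-fan at $x$.

Apply (F3), with error $\varepsilon/2$, to their common objective $H_{t_n}/\sqrt{t_n}$. Since $\mathrm{TAP}\ge0$, their average gain over $x$ under $H_{t_n}$ is at most $N(\mathrm{TAP}(\mu_x)+\varepsilon/2)$. For small $\kappa$, (F1) and continuity of $\mathrm{TAP}$ show that w.h.p. they cannot all satisfy the event. Lemma A.6 applies. □

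### A.5 The barrier

*Proof of Theorem 3.4(i).* Write $V=V(\beta,r)$. Suppose that, along an infinite set of $N$, the event
$$|W|\ge\beta N,\qquad\mathrm{VAL}_r(w)\ge V+7\varepsilon\tag{8}$$
has probability at least $7\varepsilon$. Let $\sigma$ attain $\mathrm{VAL}_r(w)$.

For each $\mu$ in the compact set $\{e_\beta\le r\}$, take the triple of Lemma A.2. By continuity, all $\nu$ near $\mu$ and all $t\le1$ near $1$ satisfy $\xi'(q(\nu))<A$ and
$$\Phi(0,0)+\int\psi\,d\nu-\tfrac12\int_0^{t\xi'(q(\nu))}\gamma Q+\mathrm{TAP}(\nu)\le V+2\varepsilon.\tag{9}$$
Finitely many of these neighborhoods cover $\{e_\beta\le r+\zeta\}$, for some $\zeta>0$. Keep only their triples.

Choose the remaining parameters in the following order.

1. Take $\rho$ so small that (9) applies at $t=1-\rho$, that $|H-H_{1-\rho}|\le\varepsilon N$ on the cube w.h.p., and that the $\limsup$ in Definition 3.2 is at most $(\varepsilon\zeta)^2$ at correlation $1-\rho$.
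2. Take $n$ so large that $\delta=5/\sqrt{n\rho}$ satisfies $\delta\,\Gamma(0,A)\le\varepsilon$ for every triple.
3. Take an $\eta$-saturated chain, with $\eta\le(\varepsilon\zeta)^2$ so small that the finitely many rare events below have total probability at most $\varepsilon+o(1)$.

Put $\nu=\mu_{m_n}$, and let $w'$ be the prediction on an independent continuation from level $n$. Apply Lemma A.4 to $w'$. Since $\|\sigma-m_n\|\le1$,
$$\mathbb E|R(\sigma-m_n,w)|\le\sqrt\eta+\mathbb E\|w-w'\|+o(1)\le2\varepsilon\zeta+o(1).$$
When $|W|\ge\beta N$,
$$e_\beta(\nu)\le\frac1N\sum_{i\in W}\frac{1-w_i(m_n)_i}2\le r+\tfrac12R(\sigma-m_n,w).$$
So on (8), except with probability $\varepsilon+o(1)$, the law $\nu$ lies in one of the chosen neighborhoods. Use the corresponding triple.

Outside rare events, $\Theta_j\le\varepsilon/n$ and $q_{j+1}\le q_j+\delta$ for all $j<n$. For $a\le a_{j+1}$, we then have $Q(a)\le q_{j+1}\le q_j+\delta$. Now sum the $\Theta_j$. Using $H_0=0$, $a_0=0$, $\Lambda(0,b)\le\Phi(0,0)$ and $\Lambda\ge-\psi$, we get
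$$\frac{H_{t_n}(m_n)}N\le\Phi(0,0)+\int\psi\,d\nu-\tfrac12\int_0^{a_n}\gamma Q+2\varepsilon.$$
Lemma A.8, the choice of $\rho$, and (9) give $H(\sigma)/N\le V+6\varepsilon$. Hence (8) has probability at most $2\varepsilon+o(1)$, a contradiction. □

### A.6 The matching predictor

*Proof of Theorem 3.4(ii).* Let $\mu$ attain (3). Take an $\varepsilon$-plan for $\mu$ with value at least $\mathrm{ALG}(\mu)-\varepsilon$. It suffices to lose an amount $o_\varepsilon(1)$ that vanishes with $\varepsilon$. We first construct a stable vector $m\in[-1,1]^N$ such that, w.h.p.,
$$H(m)/N\ge\mathrm{ALG}(\mu)-o_\varepsilon(1),\qquad\mathrm{dist}(\mu_m,\mu)\le2\varepsilon.\tag{10}$$
If $A\le2\varepsilon$, the plan has value at most $\sqrt{2\varepsilon}$, and independent samples from $\mu$ suffice. So assume $A>2\varepsilon$.

*Discretizing the plan.* The function $a\mapsto\mathbb EM_a^2$ is continuous. Choose times $2\varepsilon=a_0<\dots<a_n=A$, with gaps at most $\varepsilon$, such that consecutive values $q_k=\mathbb EM_{a_k}^2$ differ by at most $\varepsilon^2$. Write $M^k=M_{a_k}$ and $X_s=B_{2\varepsilon+s}-B_{2\varepsilon}$. Absorb $B|_{[0,2\varepsilon]}$ into the seed.

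The plan constraint gives $a_{k+1}\le2\varepsilon+\xi'(q_k)$. So $M^{k+1}$ is determined by the seed and by $X$ up to time $\xi'(q_k)$. Delete repeated terms, which preserves this property. Then $0<q_0<\dots<q_n$.

Put $Z^{k+1}=X_{\xi'(q_k)}$, and absorb the intervening Brownian bridges into the seed as well. Now $M^k$ is a function of the seed and $Z^1,\dots,Z^k$. Furthermore
$$\mathbb EZ^{j+1}Z^{k+1}=\xi'(\mathbb EM^jM^k),$$
and this covariance matrix is nonsingular.

Approximate these functions in $L^2$ by Lipschitz functions $f_k$, with values in $[-1,1]$, of the $Z$'s and a finitely valued seed. Run (F4). As the approximation improves, the covariances in (F4) converge inductively to those above. Nonsingularity gives convergence of the Gaussian laws in total variation, and hence of the moments used below. Gaussian integration by parts keeps the $d_{kj}$ bounded.

*Value of the iterates.* By (F1) and the trapezoid rule,
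$$\frac{H(m^{k+1})-H(m^k)}N=\tfrac12R\big(\nabla H(m^k)+\nabla H(m^{k+1}),\,m^{k+1}-m^k\big)+O(\|m^{k+1}-m^k\|^3).$$
The errors sum to $O(\varepsilon)$.

Substitute (F4) for the gradients. The $d$-terms involve only $m^0,\dots,m^k$, so they vanish in the limit by orthogonality of martingale increments. Since $M^{k+1}-M^k$ is independent of the increments of $X$ after time $\xi'(q_k)$, what remains tends to
$$\tfrac12\mathbb E\big[(Z^{k+1}+Z^{k+2})(M^{k+1}-M^k)\big]=\mathbb E\big[X_{A-2\varepsilon}(M^{k+1}-M^k)\big].$$
These terms sum to at least $\mathbb EB_AM_A-\sqrt{2\varepsilon}$. Also $H(m^0)/N\to0$, because $m^0$ is independent of $G$. So $m=m^n$ satisfies (10) for a good enough approximation.

For $t$-correlated instances, (F1) shows that the gradients differ uniformly by $O(\sqrt{1-t})$ w.h.p. By induction, so do the iterates. Thus $m$ is stable.

*Committing.* Add independent noise, uniform on $[-\varepsilon,\varepsilon]$, to the coordinates of $m$. Commit to the signs of those whose magnitude exceeds a fixed threshold. Choose the threshold so that the limiting committed fraction is $\beta+\varepsilon$; if $\beta+\varepsilon\ge1$, commit everything. This predictor is stable. W.h.p. it has $|W|\ge\beta N$ and
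$$\frac1N\sum_{i\in W}\frac{1-w_im_i}2\le r+O(\varepsilon).$$

*Completing.* By (F3), with $\kappa\le\varepsilon$ and $K\ge1/\varepsilon$, there is a fan at $m$ whose average value is at least $N(V(\beta,r)-o_\varepsilon(1))$. The Gram matrix of the vectors $\sigma^l-m$ has norm at most $4+3K\kappa$. Therefore
$$\frac1K\sum_lR(\sigma^l-m,w)^2\le7\varepsilon.$$
So all but an $o_\varepsilon(1)$ fraction of the fan disagree with $w$ on at most $(r+o_\varepsilon(1))N$ coordinates of $W$. Since $|H|\le CN$, one of these has value at least $N(V(\beta,r)-o_\varepsilon(1))$. Correcting its surplus disagreements costs $o_\varepsilon(1)N$, by (F1). □

### A.7 The all-or-nothing law

*Proof of Theorem 4.1.* Theorem 3.4(ii) with $\beta=0$ shows that $\mathrm{ALG}(\nu)+\mathrm{TAP}(\nu)\le\mathrm{OPT}$ for every $\nu$. Hence $V(1,0)\le V(\beta,0)\le\mathrm{OPT}$, which gives one direction.

Now suppose $V(\beta,0)=\mathrm{OPT}$, attained at $\mu$. If $q(\mu)=1$, then $V(1,0)=\mathrm{OPT}$. Assume instead that $q(\mu)<1$. Let $\mu'$ be the image of $\mu$ under $b\mapsto(1-\varepsilon)b$. Constants below may depend on $\mu$, but not on $\varepsilon$.

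*The predictor loses $O(\varepsilon)$.* Multiply a plan by $1-\varepsilon$, and rescale its time by $c=(1-\varepsilon)^{2(P-1)}$. The moment constraint survives, since $\xi'((1-\varepsilon)^2s)\ge c\,\xi'(s)$. Brownian scaling gives $\mathrm{ALG}(\mu')\ge(1-\varepsilon)^P\mathrm{ALG}(\mu)$.

*The solver gains more.* Put
$$A=\xi'(1),\qquad a=\xi'(q(\mu)),\qquad a'=\xi'(q(\mu')),\qquad a_1=(a+A)/2.$$
Then $0\le a-a'\le C\varepsilon$. Choose $\gamma$ within $\varepsilon$ of the infimum (2) for $\mu'$. By Lemma A.1(c), its value is at least $\frac12\int_{a'}^A\gamma(1-Q)$. Since $\mathrm{TAP}$ is bounded and $\gamma$ is nondecreasing,
$$\gamma\le C\quad\text{on }[0,a_1].\tag{11}$$

Lemma A.1 gives, for every $b$,
$$\Lambda(a',(1-\varepsilon)b)\ge\Lambda(a,(1-\varepsilon)b)\ge\Lambda(a,b).$$
At $b=\pm1$ there is a further gain. Define $z_\varepsilon$ by $\Pr[Z<-z_\varepsilon]=\varepsilon/2$. Let $\chi=-1$ on that event and $\chi=1$ otherwise. For all $y$ and $s\ge0$,
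$$\mathbb E|y+sZ|\ge\mathbb E[(y+sZ)\chi]\ge(1-\varepsilon)y+s\varepsilon z_\varepsilon.$$
Also $\Phi(a_1,x)\ge|x|+\frac12\Gamma(a_1,A)$, by Lemma A.1(c). Insert these bounds into (4), with $s=\sqrt{a_1-a}$:
$$\Lambda(a,1-\varepsilon)\ge s\varepsilon z_\varepsilon+\tfrac12\Gamma(a_1,A)+\tfrac12(1-\varepsilon)^2\Gamma(a,a_1)\ge\Lambda(a,1)+s\varepsilon z_\varepsilon-C\varepsilon.$$

Finally, $\int_{a'}^a\gamma Q\le C\varepsilon$ by (11), and $\mu(\{\pm1\})\ge\beta$. Altogether,
$$\mathrm{ALG}(\mu')+\mathrm{TAP}(\mu')\ge\mathrm{OPT}+\beta s\varepsilon z_\varepsilon-C\varepsilon.$$
Since $z_\varepsilon\to\infty$ as $\varepsilon\to0$, the right side eventually exceeds $\mathrm{OPT}$. This is a contradiction. □

### A.8 Arity at least three

*Proof of Corollary 4.2.* By Theorems 3.4 and 4.1, it suffices to show $V(1,0)<\mathrm{OPT}$. As in Chen et al. (2019), the obstruction lies near overlap zero.

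Take $A=\xi'(1)$ and $\psi=0$. For any step function $\gamma\ge0$, put $\mathcal E(\gamma)=\Phi(0,0)-\frac12\int_0^A\gamma Q$. Let $\mu$ be supported on $\{\pm1\}$, so that $\mathrm{TAP}(\mu)=0$.

Stop an $\varepsilon$-plan for $\mu$ at time $A$, or extend it constantly to time $A$. Its value changes by at most $\sqrt\varepsilon$, and $\mathbb EM_a^2\ge Q(a)-o_\varepsilon(1)$ uniformly in $a$. Lemma A.1(a) therefore gives $V(1,0)\le\mathcal E(\gamma)$ for every $\gamma$.

By (F2), choose a nondecreasing $\gamma$ with $\mathcal E(\gamma)\le\mathrm{OPT}+\varepsilon$, where $\varepsilon\le1$. As in (11), $\gamma\le C$ on $[0,A/2]$. For $a_0\le A/4$, put $\tilde\gamma=\gamma+\mathbf 1_{[0,a_0]}$, with solution $\tilde\Phi$.

The function $u=\partial_x\tilde\Phi$ is odd and bounded by one. It solves $\partial_au+\frac12\partial_x^2u+\tilde\gamma u\,\partial_xu=0$. For $a<A/2$, Duhamel's formula gives
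$$\sup_x|\partial_xu(a,x)|\le(A/2-a)^{-1/2}+C\int_a^{A/2}(s-a)^{-1/2}\sup_x|\partial_xu(s,x)|\,ds.$$
The singular Gronwall inequality then gives $|u(a,x)|\le C|x|$ for $a\le A/4$, uniformly in $\varepsilon$ and $a_0$.

The feedback martingale $M_a=u(a,X_a)$ thus has $\mathbb EM_a^2\le Ca$ on that interval. It attains Lemma A.1(a) for $\tilde\gamma$ and is admissible for $\gamma$. Hence
$$\mathcal E(\tilde\gamma)\le\mathcal E(\gamma)+\tfrac12\int_0^{a_0}\big(Ca-Q(a)\big)\,da.$$
Since $c_2=0$, we have $Q(a)/a\to\infty$ as $a\downarrow0$. Fix $a_0$ so that the integral is negative, and let $\varepsilon\to0$. □

*Proof of Corollary 4.3.* For constant $\gamma>0$ and $\psi=0$, Cole–Hopf gives
$$\Phi(a,x)\le\gamma^{-1}\ln(2\cosh\gamma x)+\gamma(A-a)/2.$$
So $\Lambda(a,b)\le h(b)/\gamma+\gamma(A-a)/2$, where $h(b)$ is the entropy of a sign with mean $b$. Also $\int_0^{\xi'(1)}(1-Q)=\xi(1)=1$. If $\mu(\{\pm1\})\ge\beta$, then
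$$\mathrm{TAP}(\mu)\le\inf_{\gamma>0}\Big\{\frac{(1-\beta)\ln2}\gamma+\frac\gamma2\Big\}=\sqrt{2(1-\beta)\ln2}.$$

Now take an $\varepsilon$-plan with $\varepsilon\le1/(2k)$. Its horizon satisfies $A\le k+\varepsilon$. For $a\ge1/k$, the moment constraint gives $1-\mathbb EM_a^2\le\ln(2k/a)/(k-1)$. For $a'\ge a$, a martingale in $[-1,1]$ satisfies
$$\mathbb E|M_{a'}-M_a|\le2\,\mathbb E(1-|M_a|)\le2(1-\mathbb EM_a^2).$$
Split according to whether the Brownian increment exceeds $\sqrt{2a\ln k}$ in magnitude. For $1/k\le a\le A/2$, this gives
$$\mathbb E\big[(B_{2a}-B_a)(M_{2a}-M_a)\big]\le C\sqrt{a\ln k}\;\frac{\ln(2k/a)}k.$$
Sum over $a=A/2,A/4,\dots$ while $a\ge1/k$. The remaining initial interval contributes at most $\sqrt{2/k}$. Hence $\mathrm{ALG}(\mu)\le C\sqrt{\ln k/k}$ for every $\mu$. □
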